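\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\inprod}[2]{\langle}{\rangle}{#1,#2}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

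\title[Optimal growth on networks with weak links]{A global turnpike theorem for the state-constrained AK model on networks with weak links, generic productivities and risk aversion above one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the AK growth model on a finite network, introduced by Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas and Yannacopoulos, in a regime where the non-negativity constraint on capital binds. We assume that relative risk aversion $\gamma$ exceeds one and that the productivities $A_i$ are distinct and satisfy a generic nonresonance condition. The graph is any connected graph whose weights lie below a threshold depending only on the number of nodes, technology and preferences. We prove that every optimal path of finite value converges to one of finitely many balanced growth paths. On each stable one, a single node $i$ holds almost all the capital and the economy grows at a rate close to $A_i$, although in isolation that node would grow at rate $(A_i-\rho)/\gamma$, where $\rho$ is the discount rate. We compute these paths to leading order. We also give a criterion in terms of graph distances, sharp up to an additive constant, for a less productive node to remain the center of the economy forever. A four-node example shows that convergence can fail when productivities are equal.
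\end{abstract}

\maketitle

\noindent\emph{Key words}: Optimal control with state constraints; Graphs and networks; Spatial AK model; Turnpike theorems; Agglomeration; History dependence.

\smallskip
\noindent\emph{AMS 2020}: 34H05, 49K15, 91B62, 91B72, 93C15.

\tableofcontents

\section{Introduction}

\subsection{Motivation of the paper}
In the spatial AK model a planner chooses consumption at many locations, while capital is produced with a linear technology and diffuses from richer places to poorer ones. The model was formulated on the circle by Boucekkine, Camacho and Fabbri~\cite{BCF}, with heterogeneous coefficients in~\cite{BFFG}, and on a weighted graph by Calvia et al.~\cite{CGL}.

The usual way of solving it replaces the constraint that capital be non-negative everywhere by one aggregate constraint, see~\cite{CFG}. This auxiliary problem has a linear feedback solution, with growth rate $g_0=(\lambda_1-\rho)/\gamma$, where $\lambda_1$ is the principal eigenvalue of the state equation. It solves the true problem only if it happens to keep capital non-negative. On a network, this is so for all initial states exactly when all the weights exceed certain positive thresholds~\cite[Theorem~5.7]{CGL}. On the circle it always fails for some initial states, as shown by Ricci~\cite{Ricci}.

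Much less is known when the constraint binds. Boucekkine, Camacho and Ruan~\cite{BCR} derive a maximum principle on the circle and study when optimal solutions with positive capital exist. On networks, Calvia et al.\ prove that the value function is continuously differentiable in the open orthant and solve the case of isolated nodes. They leave the binding regime open~\cite[Remark~5.10]{CGL}, and they ask how optimal paths depend on the graph and which graph maximizes growth.

General turnpike theory does not answer these questions. It gives convergence to a unique steady state or ray under small discounting or special technological assumptions, see, e.g.,~\cite{DM,Sch}. Without such assumptions, concave models can have several steady states~\cite{Kurz}, cycles~\cite{BN} or chaos~\cite{BM}.

\subsection{Main contributions of the paper}
We determine the long run behavior of the constrained model on every connected graph with weak links. We assume that $\gamma>1$, that $A_1>\dots>A_n>0$, and that $\rho+\gamma A_i\neq A_j$ for all $i,j$. The largest weight $\epsilon$ must lie below a threshold that depends on $n$, technology and preferences, but not on the graph. The weights may have arbitrarily different orders of magnitude. Under these assumptions we prove the following results.
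\begin{enumerate}
\item Every optimal path of finite value converges to a balanced growth path (Theorem~\ref{th:turnpike}). There are at most $2^n-1$ of these. The only possible one with positive capital everywhere is that of the auxiliary problem, and it is unstable (Theorem~\ref{th:class}).
\item On every stable balanced growth path, one node $i$, the \emph{center}, holds a share $1-O(\epsilon)$ of total capital, and the nodes more productive than $i$ hold none. Consumption at each node is given, up to constants, by a formula in shortest path distances (Theorem~\ref{th:mono}), and to leading order by Remark~\ref{rem:explicit}.
\item A node $i$ with $\rho+\gamma A_i>A_1$ is a stable center if all more productive nodes are \emph{remote} from it, in the sense of~\eqref{eq:remote}. The first condition is necessary, and so is the second up to an additive constant (Theorem~\ref{th:lock}).
\item The growth rate with center $i$ is $A_i+O(\epsilon^{1-1/\gamma})$. Thus growth is discontinuous at the empty graph, where no node grows faster than $(A_1-\rho)/\gamma$. The supremum of the balanced growth rate over all connected graphs is $A_1$ (Corollary~\ref{cor:growth}).
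\end{enumerate}
Proposition~\ref{prop:cycle} shows that the assumption of distinct productivities cannot be removed from (i).

The mechanism behind (iv) is simple. When $\gamma>1$, welfare is governed by the poorest nodes. They can be supplied only through thin links, so the planner accumulates almost all output at the center. In the regime solved in~\cite{CGL}, connecting the nodes slows down the most productive one. With weak links the opposite happens on every stable path. Agglomeration and lock-in, usually derived from increasing returns~\cite{Krugman}, arise here in a concave problem with constant returns.

The proof rests on Harnack-type inequalities for optimal paths, with constants independent of the graph. They imply that consumption depletes \emph{every} eigenmode of the state equation, although all eigenvectors but one change sign. This identifies one mode that drives growth. After dividing by that mode, the oscillation of the path at infinity is bounded by a small multiple of itself, and hence vanishes. We do not compute the threshold on the weights, nor the basins of attraction in general, and we do not treat $\gamma\le1$.

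Section~\ref{sec:problem} states the problem. Section~\ref{sec:paths} contains the optimality conditions and the a priori estimates, and Section~\ref{sec:conv} proves convergence. Section~\ref{sec:bgp} studies the balanced growth paths and ends with examples on three and four nodes. Some technical proofs are in Appendix~\ref{app}.

\subsection{Notation}
The closed and open positive orthants are $\R^n_+$ and $\R^n_{++}$, the canonical basis is $e_1,\dots,e_n$, and $[v]_j$ is the $j$-th component of $v$. Inequalities, positive parts and absolute values of vectors and matrices are taken entrywise. We call $(n,A_1,\dots,A_n,p_1,\dots,p_n,\rho,\gamma)$ the \emph{fundamentals}. A \emph{constant} depends only on the fundamentals, and never on the graph or the initial state. We write $f\lesssim h$ if $f$ is at most a constant times $h$, $f\asymp h$ if $f\lesssim h\lesssim f$, and $f=O(h)$ if $\abs f\lesssim h$.

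\section{The optimal control problem}\label{sec:problem}

We consider the problem of~\cite[Section~5]{CGL}. There are $n\ge2$ nodes with productivities $A_j>0$ and welfare weights $p_j>0$, and $\rho>0$. The graph is given by a symmetric non-negative matrix $W=(w_{jl})$ with zero diagonal. Set
\[
a_j\coloneqq A_j-\sum_l w_{jl},\qquad M\coloneqq\operatorname{diag}(a_1,\dots,a_n)+W,
\]
so that $M$ is the matrix $L+A$ of~\cite{CGL}. Capital evolves according to
\begin{equation}\label{eq:state}
\dot K(t)=MK(t)-C(t),\qquad K(0)=k\in\R^n_+ .
\end{equation}
A locally integrable control $C\ge0$ is admissible if $K(t)\ge0$ for all $t$. The value $V(k)$ is the supremum, over admissible controls, of
\[
J(C)\coloneqq\int_0^{\infty}\de^{-\rho t}U(C(t))\,\dd t,\qquad U(c)\coloneqq\sum_j p_j\frac{c_j^{1-\gamma}}{1-\gamma}.
\]
Except in Section~\ref{sec:four}, we work under the following hypotheses.

\begin{assumption}\label{ass}\mbox{}
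\begin{enumerate}
\item $\gamma>1$.
\item $A_1>\dots>A_n$, and $\rho+\gamma A_i\ne A_j$ for all $i,j$.
\item The graph is connected and $\epsilon\coloneqq\max_{j,l}w_{jl}\le\epsilon_0$.
\end{enumerate}
\end{assumption}

Here $\epsilon_0\in(0,1)$ is a sufficiently small constant, which is decreased finitely many times in the proofs. We put
\[
\eta\coloneqq\epsilon^{1-1/\gamma},\qquad g_*\coloneqq\frac{A_1-\rho}{\gamma},
\]
and we fix a constant $\kappa>0$ such that the numbers $A_1,\dots,A_n,g_*$ are at least $4\kappa$ apart. Note that $A_1>g_*$.

The function $V$ is non-positive, componentwise increasing and $(1-\gamma)$-homogeneous. It is finite on $\R^n_{++}$, because $K_j\equiv1$, $C_j\equiv A_j$ is admissible. It may equal $-\infty$ on the boundary.

\begin{definition}
An \emph{optimal path} is an admissible pair $(K,C)$ with $J(C)=V(K(0))>-\infty$. A \emph{balanced growth path} (BGP) is an optimal path of the form $\de^{gt}(\bar k,\bar c)$; proportional ones are identified. An optimal path \emph{converges} to this BGP if
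\[
(K(t),C(t))/\norm{K(t)}\longrightarrow(\bar k,\bar c)/\norm{\bar k}\qquad\text{as }t\to\infty.
\]
The BGP is \emph{stable} if, along the optimal path from $k$, the direction $K(t)/\norm{K(t)}$ tends to $\bar k/\norm{\bar k}$ uniformly in $t\ge0$ as $k\to\bar k$ in $\R^n_+$. It is \emph{asymptotically stable} if, in addition, the optimal paths from all $k\in\R^n_+$ near $\bar k$ converge to it.
\end{definition}

By~\eqref{eq:state}, convergence implies $\frac{\dd}{\dd t}\log\norm{K(t)}\to g$.

Give each edge the length $\log(1/w_{jl})$, let $d$ be the shortest path distance, and set $\pi_{jl}\coloneqq\de^{-d(j,l)}$. Then
\[
\pi_{jj}=1,\qquad \pi_{jl}\pi_{lm}\le\pi_{jm},\qquad w_{jl}\le\pi_{jl}\le\epsilon\quad(j\ne l).
\]
Let $\Pi\ge W$ be the matrix with zero diagonal and off-diagonal entries $\pi_{jl}$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $M$, with orthonormal eigenvectors $b^1,\dots,b^n$ (in~\cite{CGL} the numbering starts from zero). By the Perron--Frobenius theorem we may take $b^1\in\R^n_{++}$, and all the other eigenvectors change sign. We set $g_0\coloneqq(\lambda_1-\rho)/\gamma\le g_*$. The next lemma collects standard path expansion estimates; it is proved in Appendix~\ref{app}.

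\begin{lemma}\label{lem:matrix}\mbox{}
\begin{enumerate}
\item If $u,v\in\R^n_+$ and $u\lesssim v+\Pi u$, then $u_j\lesssim\sum_l\pi_{jl}v_l$ for all $j$.
\item $(\de^{sM})_{jl}\lesssim\pi_{jl}$ for $0\le s\le2$, and $(\de^{M})_{jl}\asymp\pi_{jl}$.
\item $\lambda_m=A_m+O(\epsilon)$, $\abs{b^m_j}\lesssim\pi_{mj}$ and, with a suitable choice of signs, $b^m_m=1+O(\epsilon)$.
\end{enumerate}
\end{lemma}

\section{Existence of an optimal control and properties of optimal paths}\label{sec:paths}

We start with the optimality conditions. They have the familiar form for first order state constraints, cf.~\cite{Hager,HSV}, and existence is discussed in~\cite[Proposition~3.3]{CGL}. Since utility is unbounded below and we need boundary initial states, we give direct proofs. The first two propositions use only that $\gamma>1$ and that the graph is connected.

Along a path we denote marginal utilities and inflows by
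\[
q_j\coloneqq p_jC_j^{-\gamma},\qquad I\coloneqq WK.
\]

\begin{proposition}\label{prop:nec}
If $V(k)>-\infty$, there is a unique optimal control. It has a version that is strictly positive and locally Lipschitz on $(0,\infty)$. On this interval,
\begin{equation}\label{eq:kkt}
\mu\coloneqq(\rho-M)q-\dot q\ge0\ \text{ a.e.},\qquad \mu_j=0\ \text{ where }K_j>0,\qquad C_j=I_j\ \text{ where }K_j=0 .
\end{equation}
Moreover, $\de^{(a_j-\rho)t}q_j(t)$ is non-increasing, and
\begin{equation}\label{eq:super}
q(t)\ge\de^{s(M-\rho)}q(t+s),\qquad t>0,\ s\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Admissible controls satisfy $\int_0^\infty\de^{-\lambda_1t}\inprod{b^1}{C}\,\dd t\le\inprod{b^1}{k}$. By Koml\'os' theorem~\cite{Komlos}, a sequence bounded in $\mathrm L^1$ has a subsequence whose Ces\`aro means converge almost everywhere. Apply this to a maximizing sequence. The means are admissible and, by concavity, maximizing. Since $\de^{sM}\ge0$ and $U\le0$, Fatou's lemma shows that their limit is admissible and optimal. Uniqueness follows from strict concavity.

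Since $J(C)$ is finite, $0<C_j<\infty$ a.e. Fix $j$, $s>0$ and a bounded measurable set $E$ on which $C_j$ and $C_j(\cdot+s)$ are bounded away from zero. As $\de^{sM}e_j\ge\de^{a_js}e_j$, the control $C+h(\de^{a_js}\mathbf 1_{E+s}-\mathbf 1_E)e_j$ is admissible for small $h>0$. Differentiating $J$ at $h=0$ gives $q_j(t)\ge\de^{(a_j-\rho)s}q_j(t+s)$ for a.e.\ $t$. So $\de^{(a_j-\rho)t}q_j$ has a non-increasing version. For this version, $C_j$ is locally bounded and locally bounded away from zero on $(0,\infty)$, and $C_j(t-)\le C_j(t+)$.

Let $\varphi$ be smooth with compact support in $(0,\infty)$. The state $K+h\varphi e_j$ corresponds to the control $C+h(\varphi Me_j-\dot\varphi e_j)$. It is admissible for small $h>0$ if $\varphi\ge0$, or if $\varphi$ is supported in $\{K_j>0\}$. Differentiating $J$ shows that, as a distribution, $\mu_j$ is non-negative and vanishes on $\{K_j>0\}$.

If $K_j(t)=0$ with $t>0$, then $\dot K_j(t-)\le0\le\dot K_j(t+)$, that is, $C_j(t-)\ge I_j(t)\ge C_j(t+)$. So these three numbers coincide. Thus $C_j$ is continuous and equals the locally Lipschitz function $I_j$ on $\{K_j=0\}$. On the complement of this set, its derivative is bounded on compact time intervals. Hence $C_j$ is locally Lipschitz. Finally, the derivative in $s$ of the right side of~\eqref{eq:super} is $-\de^{s(M-\rho)}\mu(t+s)\le0$.
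\end{proof}

\begin{proposition}\label{prop:ver}
Let $(K,C)$ be admissible, with $C$ strictly positive and locally Lipschitz on $[0,\infty)$. Suppose that~\eqref{eq:kkt} holds and that $\de^{-\rho t}\inprod{q}{K}\to0$. Then $(K,C)$ is an optimal path. More precisely, for every admissible $(K',C')$ with $J(C')>-\infty$,
\begin{equation}\label{eq:loss}
\int_0^\infty\de^{-\rho t}\mathcal B(C',C)\,\dd t\le J(C)-J(C')+\inprod{q(0)}{K'(0)-K(0)},
\end{equation}
where $\mathcal B(c',c)\coloneqq U(c)-U(c')+\inprod{\mathrm DU(c)}{c'-c}\ge0$.
\end{proposition}

\begin{proof}
The derivative of $\de^{-\rho t}\inprod{q}{K'}$ is $-\de^{-\rho t}(\inprod{q}{C'}+\inprod{\mu}{K'})$. Therefore $\int_0^\infty\de^{-\rho t}\inprod{q}{C'}\,\dd t\le\inprod{q(0)}{K'(0)}$, with equality for $(K,C)$. As $\inprod qC=(1-\gamma)U(C)$, the value $J(C)$ is finite, and~\eqref{eq:loss} follows.
\end{proof}

In particular, let $\bar k\in\R^n_+$, $\bar c\in\R^n_{++}$ and $\bar Q_j\coloneqq p_j\bar c_j^{-\gamma}$. Then $\de^{gt}(\bar k,\bar c)$ is a BGP if and only if
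\begin{equation}\label{eq:bgp}
\bar c=(M-g)\bar k,\qquad \bar\mu\coloneqq(\rho+\gamma g-M)\bar Q\ge0,\qquad\inprod{\bar\mu}{\bar k}=0 .
\end{equation}
Indeed, these relations give $(\rho+(\gamma-1)g)\inprod{\bar Q}{\bar k}=\inprod{\bar Q}{\bar c}>0$, which implies the transversality condition.

We now prove the two Harnack-type inequalities. Set $Y_j\coloneqq\sum_l\pi_{jl}K_l$.

\begin{lemma}\label{lem:harnack}
Along every optimal path, for $t\ge1$ and all $j,l$,
\begin{equation}\label{eq:harnack}
Y_j\lesssim K_j+C_j,\qquad \pi_{jl}\,q_l\lesssim q_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $P\coloneqq\de^{M}K(t-1)=K(t)+\int_0^1\de^{sM}C(t-s)\,\dd s$. By~\eqref{eq:super} and symmetry, $q_l(t-s)\gtrsim(\de^{sM})_{jl}\,q_j(t)$ for $0<s<1$. Since $\gamma>1$, this gives
\[
(\de^{sM})_{jl}\,C_l(t-s)\lesssim(\de^{sM})_{jl}^{1-1/\gamma}\,C_j(t)\lesssim C_j(t).
\]
Thus $P_j\lesssim K_j(t)+C_j(t)$. By Lemma~\ref{lem:matrix}(ii), $P_j\asymp Y_j(t-1)$, and so $\pi_{jl}K_l(t)\le\pi_{jl}P_l\lesssim P_j$. This proves the first inequality.

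Almost everywhere on $\{t\ge1:K_j=0\}$ we now have $\dot C_j=\dot I_j\le[WMK]_j\lesssim Y_j\lesssim C_j$. Together with~\eqref{eq:kkt}, this gives $-\dot q_j\lesssim q_j+[Wq]_j$ a.e.\ on $[1,\infty)$. Hence $N_j\coloneqq\sum_l\pi_{jl}q_l$ satisfies $-\dot N_j\lesssim N_j$. By~\eqref{eq:super}, $q_j(t)\gtrsim N_j(t+1)\gtrsim N_j(t)$.
\end{proof}

The second inequality says that $C_l\lesssim\pi_{jl}^{-1/\gamma}C_j$. Therefore
\begin{equation}\label{eq:small}
\pi_{jl}C_l\lesssim\eta\,C_j\qquad(l\ne j,\ t\ge1).
\end{equation}
Introduce the \emph{modes} $X_m\coloneqq\inprod{b^m}{K}$. By Lemma~\ref{lem:matrix}(iii) and~\eqref{eq:small}, for $t\ge1$,
\begin{equation}\label{eq:modes}
\dot X_m=\lambda_mX_m-\inprod{b^m}{C},\qquad\inprod{b^m}{C}=(1+O(\eta))\,C_m>0 .
\end{equation}
Lemma~\ref{lem:matrix}(iii) also gives $\abs{X_m}\lesssim Y_m$ and $K\lesssim X^++\Pi K$. By Lemma~\ref{lem:matrix}(i), it follows that
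\begin{equation}\label{eq:YX}
Y_j\asymp\sum_m\pi_{jm}X_m^+ .
\end{equation}

The next lemma describes the paths on which the constraint eventually stops binding. Let $c^0_j\coloneqq(p_j/b^1_j)^{1/\gamma}$ and $y\coloneqq(M-g_0)^{-1}c^0$. Then $\de^{g_0t}(y,c^0)$ is the balanced solution of the auxiliary problem in~\cite{CGL}.

\begin{lemma}\label{lem:interior}
If $A_n>g_*$, then $\de^{g_0t}(y,c^0)$ is a BGP and $y\in\R^n_{++}$. Conversely, if an optimal path has $K(t)\in\R^n_{++}$ for all $t>t_0$, then $A_n>g_*$ and, for $t>t_0$, the path is a multiple of this BGP.
\end{lemma}

\begin{proof}
From $b^1=\de^{-\lambda_1}\de^Mb^1$ we get $\pi_{jl}b^1_l\lesssim b^1_j$, so $c^0$ satisfies~\eqref{eq:small}. Hence
\begin{equation}\label{eq:y}
y_j=\sum_m\frac{\inprod{b^m}{c^0}}{\lambda_m-g_0}\,b^m_j=(1+O(\eta))\frac{c^0_j}{A_j-g_*}.
\end{equation}
The first claim follows from~\eqref{eq:bgp} with $\bar\mu=0$.

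For the converse, $\dot q=(\rho-M)q$ for $t>t_0$. Since $q$ stays positive and $b^2,\dots,b^n$ change sign, $q$ is a multiple of $\de^{(\rho-\lambda_1)t}b^1$. After scaling,
\[
C=\de^{g_0t}c^0,\qquad K=\de^{g_0t}y+\sum_m\alpha_m\de^{\lambda_mt}b^m .
\]
Suppose that $\alpha_m\ne0$ for some $m$ with $\lambda_m>g_0$. Positivity of $K$ then forces $\alpha_1>0$. One can therefore consume an additional $\frac12\alpha_1\de^{\lambda_1t}b^1$ during a late unit interval, contradicting optimality. So $\de^{-g_0t}K\to y$, and $y\ge0$. By~\eqref{eq:y}, $A_n>g_*$. Then all $\lambda_m$ exceed $g_0$, and all $\alpha_m$ vanish.
\end{proof}

The last lemma of this section shows that, to bound the growth of consumption, it is enough to look at the times when capital vanishes.

\begin{lemma}\label{lem:growth}
Let $(K,C)$ be an optimal path and $1\le s<t$. Let $\Theta>0$ be a $\mathrm C^1$ function on $[s,t]$ with $\dot\Theta/\Theta\ge g_*+\kappa$, and set $c\coloneqq C/\Theta$. Suppose that, for every $j$, we have $c_j(u')\lesssim c_j(u)$ whenever $u\le u'$ are zeros of $K_j$ in $[s,t]$. Then $c_j(t)\lesssim c_j(s)$ for every $j$.
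\end{lemma}

\begin{proof}
Let $Q\coloneqq\Theta^\gamma q$, $Q_j^*\coloneqq\max_{[s,t]}Q_j$ and $B_j\coloneqq\max\{Q_j(t),[WQ^*]_j/(\gamma\kappa)\}$. Since $a_j\le A_1=\rho+\gamma g_*$, where $K_j>0$ we have
\[
\dot Q_j=(\rho+\gamma\dot\Theta/\Theta-a_j)Q_j-[WQ]_j\ge\gamma\kappa(Q_j-B_j).
\]
So, once $Q_j$ exceeds $B_j$, it increases up to the next zero of $K_j$, or up to $t$ if there is none. Consequently $Q_j\le B_j$ at and after the last zero, and everywhere if $K_j$ has no zero. By hypothesis, $Q_j\lesssim B_j$ at all earlier zeros, and hence on all of $[s,t]$.

We have shown that $Q^*\lesssim Q(t)+WQ^*$. Lemma~\ref{lem:matrix}(i) and~\eqref{eq:harnack} give $Q_j(s)\le Q^*_j\lesssim\sum_l\pi_{jl}Q_l(t)\lesssim Q_j(t)$.
\end{proof}

\section{Convergence to balanced growth}\label{sec:conv}

We first show that a mode which is large compared with its consumption stays so, unless a more productive mode also becomes large.

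\begin{proposition}\label{prop:center}
There is a constant $\Lambda$ with the following property. Suppose that an optimal path, a node $i$ with $A_i>g_*$ and a time $t_0\ge1$ satisfy
\begin{equation}\label{eq:hyp}
X_i(t_0)>\Lambda C_i(t_0),\qquad X_m\le\Lambda C_m\ \text{ on }[t_0,\infty)\text{ for all }m<i .
\end{equation}
Then, on $[t_0,\infty)$, we have $X_i>0$, $K_i>0$ and $\dot X_i/X_i\ge\lambda_i-\kappa$, and $K/X_i$ is bounded. Moreover, $c\coloneqq C/X_i$ satisfies
\begin{equation}\label{eq:almost}
c_j(t)\lesssim c_j(s),\qquad t_0\le s\le t .
\end{equation}
The numbers $\bar c_j\coloneqq\liminf_{t\to\infty}c_j(t)$ are positive, $c_j(t)\asymp\bar c_j$ for large $t$, and $\bar c_i\lesssim\eta$. Finally, some $K_z$ has arbitrarily large zeros, and $\bar c_z\asymp\pi_{iz}$ for every such $z$.
\end{proposition}

\begin{proof}
Until $\Lambda$ is chosen, implied constants do not depend on it, provided that $\Lambda\eta$ is small enough. Set $F_z\coloneqq\sum_{m\ge i}\pi_{zm}X_m^+$. By~\eqref{eq:YX}, \eqref{eq:small} and~\eqref{eq:hyp}, for $t\ge t_0$,
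\begin{equation}\label{eq:inflow}
K_l\lesssim F_l+\Lambda C_l,\qquad I_z=\sum_lw_{zl}K_l\lesssim F_z+\Lambda\eta\,C_z .
\end{equation}
Where $K_z=0$ we have $C_z=I_z$, and also $F_z\lesssim Y_z\lesssim C_z$ by~\eqref{eq:YX} and~\eqref{eq:harnack}. Thus
\begin{equation}\label{eq:dead}
C_z\asymp F_z\qquad\text{where }K_z=0 .
\end{equation}

Let $[t_0,t_1]$ be an interval on which $\inprod{b^i}{C}\le\kappa X_i$. There $X_i>0$ and $\dot X_i/X_i\ge\lambda_i-\kappa$. This rate exceeds $g_*+\kappa$, and it exceeds $\lambda_m+\kappa$ for $m>i$. By~\eqref{eq:modes}, $\de^{\kappa t}X_m^+/X_i$ is non-increasing for $m>i$, and so $F_z/X_i$ is non-increasing. In view of~\eqref{eq:dead}, Lemma~\ref{lem:growth} applies with $\Theta=X_i$ and gives~\eqref{eq:almost} on $[t_0,t_1]$. In particular, $c_i\lesssim1/\Lambda$ there.

Choose $\Lambda$ so large that this bound implies $\inprod{b^i}{C}\le\kappa X_i/2$, and then decrease $\epsilon_0$ so that $\Lambda\eta$ is small. The last inequality holds at $t_0$, so by continuity $t_1$ can be taken arbitrarily large. At a zero of $K_i$, \eqref{eq:dead} would give $c_i\gtrsim1$, which is also excluded for large $\Lambda$. Boundedness of $K/X_i$ follows from~\eqref{eq:inflow} and~\eqref{eq:almost}.

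Since $\lambda_i-\kappa>g_0$, Lemma~\ref{lem:interior} shows that some $K_z$, with $z\ne i$, has arbitrarily large zeros. Along them, $c_z\asymp F_z/X_i\to\pi_{iz}$. By~\eqref{eq:almost}, $\limsup c_j\lesssim\bar c_j$ for every $j$. Hence $\bar c_z\asymp\pi_{iz}$. Now~\eqref{eq:harnack} shows that every $\bar c_j$ is positive, and that $\bar c_i\lesssim\pi_{iz}^{-1/\gamma}\bar c_z\lesssim\eta$.
\end{proof}

We next rewrite the optimality conditions in the variables
\[
x\coloneqq X/X_i,\qquad c\coloneqq C/X_i,\qquad Q_j\coloneqq p_jc_j^{-\gamma}.
\]
The growth rate of $X_i$ is $G(c)\coloneqq\lambda_i-\inprod{b^i}{c}$. For $m\ne i$ and all $j$, define
\[
\xi_m(c)\coloneqq\frac{\inprod{b^m}{c}}{\lambda_m-G(c)},\qquad R_j(c)\coloneqq\frac{[WQ]_j}{\rho+\gamma G(c)-a_j},\qquad\iota_j(x)\coloneqq\sum_l[Wb^l]_j\,x_l .
\]
Then $\iota_j=I_j/X_i$, and~\eqref{eq:state} and~\eqref{eq:kkt} become
\begin{equation}\label{eq:system}
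\begin{aligned}
\dot x_m&=(\lambda_m-G)(x_m-\xi_m),&&m\ne i,\\
\dot Q_j&\le(\rho+\gamma G-a_j)(Q_j-R_j),&&\text{with equality where }K_j>0,\\
c_j&=\iota_j,&&\text{where }K_j=0 .
\end{aligned}
\end{equation}

Call $\bar c\in\R^n_{++}$ a \emph{scale} if $\bar c_i\lesssim\eta$ and $\pi_{jl}\bar Q_l\lesssim\bar Q_j$ for all $j,l$, where $\bar Q_j=p_j\bar c_j^{-\gamma}$. A scale satisfies~\eqref{eq:small}, and the vector $\bar c$ in Proposition~\ref{prop:center} is a scale. Put $\norm v_*\coloneqq\max_j\abs{v_j}/\bar c_j$.

If $c,c'\asymp\bar c$, then $G(c)=A_i+O(\eta)$ and $\abs{G(c)-G(c')}\lesssim\eta\norm{c-c'}_*$. When $A_i>g_*$, we therefore have $\abs{\lambda_m-G}\ge\kappa$ for $m\ne i$ and $\rho+\gamma G-a_j\ge\kappa$. Also, $\sum_l\pi_{jl}\bar c_l\lesssim\bar c_j$, $W\bar c\lesssim\eta\bar c$ and $W\bar Q\lesssim\bar Q$. These bounds give
\begin{equation}\label{eq:lip}
\begin{aligned}
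\abs{\xi_m(c)-\xi_m(c')}&\lesssim\bar c_m\norm{c-c'}_*,\\
\abs{\iota_j(x)-\iota_j(x')}&\lesssim\eta\,\bar c_j\norm{x-x'}_*,\\
\abs{R_j(c)-R_j(c')}&\lesssim\big[W\abs{Q-Q'}\big]_j+\eta\,\bar Q_j\norm{c-c'}_* .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:matrix}(i), for $u\in\R^n_+$ and $\delta\ge0$,
\begin{equation}\label{eq:absorb}
u\lesssim Wu+\delta\bar Q\quad\Longrightarrow\quad u\lesssim\delta\bar Q .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $A_i>g_*$, let $\bar c$ be a scale and let $s\ge0$. Consider an optimal path such that, on $[s,\infty)$, $C$ is continuous, $X_i>0$, $c\asymp\bar c$ and $x$ is bounded. Let $E_j\coloneqq\{t>s:K_j(t)=0\}$, and let $\sup$, $\inf$ and $\osc\coloneqq\sup-\inf$ refer to $[s,\infty)$ unless a set is indicated. Then, on $[s,\infty)$:
\begin{enumerate}
\item $\inf R_j\le Q_j\le\max\{\sup R_j,\ \sup_{E_j}Q_j\}$;
\item $Q_j\ge\inf_{E_j\cup\{s\}}Q_j-\osc R_j$;
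\item the distance from $x_m$ to $[\inf\xi_m,\sup\xi_m]$ is zero if $m<i$, and decreases to zero if $m>i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use~\eqref{eq:system}. If $Q_j<\inf R_j$ at some time, then $Q_j\to-\infty$. If $Q_j$ exceeds the right side of (i) at some time, then it increases, never meets a later time of $E_j$, and tends to $+\infty$. Both are impossible.

For (ii), let $B\coloneqq\inf_{E_j\cup\{s\}}Q_j$. If $B\le\sup R_j$, the claim follows from (i). Otherwise $\dot Q_j>0$ whenever $\sup R_j<Q_j<B$. As $Q_j(s)\ge B$, the function $Q_j$ never falls below $B$.

Finally, (iii) holds because $x$ is bounded, $\lambda_m-G\ge\kappa$ for $m<i$, and $\lambda_m-G\le-\kappa$ for $m>i$.
\end{proof}

\begin{proposition}\label{prop:conv}
Under the hypotheses of Proposition~\ref{prop:center}, $(K,C)/X_i$ tends to a limit $(\bar k,\bar c)$. This limit generates a BGP, with $\bar k\notin\R^n_{++}$ and $g=G(\bar c)=A_i+O(\eta)$.
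\end{proposition}

\begin{proof}
Write $\omega(f)\coloneqq\limsup_{t\to\infty}f-\liminf_{t\to\infty}f$, and let
\[
\Delta\coloneqq\max_j\omega(c_j)/\bar c_j\asymp\max_j\omega(Q_j)/\bar Q_j ,
\]
which is finite. By Lemma~\ref{lem:scalar}(iii) and~\eqref{eq:lip}, we have $\omega(x_m)\lesssim\Delta\bar c_m$, and hence $\omega(\iota_j)\lesssim\eta\Delta\bar c_j$. Parts (i) and (ii) of the lemma give, for large $s$,
\[
\osc Q_j\le\osc R_j+\osc_{E_j\cup\{s\}}Q_j .
\]
If the zeros of $K_j$ are bounded, the last term vanishes for large $s$. Otherwise, let $s\to\infty$ along zeros of $K_j$, so that $c_j=\iota_j$ on $E_j\cup\{s\}$. In both cases~\eqref{eq:lip} yields
\[
\omega(Q_j)\lesssim[W\omega(Q)]_j+\eta\Delta\bar Q_j .
\]
By~\eqref{eq:absorb}, $\Delta\lesssim\eta\Delta$. Therefore $\Delta=0$, and both $c$ and $x$ converge.

The derivative of $K/X_i$ tends to $(M-g)\bar k-\bar c$, which must vanish. Lemma~\ref{lem:scalar}(i) gives $\bar Q_j\ge R_j(\bar c)$, with equality if $\bar k_j>0$. This is~\eqref{eq:bgp}. Finally, $\bar k_z=0$ whenever $K_z$ has arbitrarily large zeros.
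\end{proof}

\begin{theorem}\label{th:turnpike}
Under Assumption~\ref{ass}, the optimal path from every $k$ with $V(k)>-\infty$, and in particular from every $k\in\R^n_{++}$, converges to a BGP. More precisely, either it eventually coincides with a multiple of $\de^{g_0t}(y,c^0)$, or it satisfies~\eqref{eq:hyp} for some $t_0\ge1$ and some $i$ with $A_i>g_*$.
\end{theorem}

\begin{proof}
If $K(t)\in\R^n_{++}$ for all large $t$, apply Lemma~\ref{lem:interior}. Otherwise, some $K_z$ has arbitrarily large zeros.

Suppose that $X_m\le\Lambda C_m$ for all $m$ and all large $t$. The computation in~\eqref{eq:inflow}, now with $F=0$, gives $C_z=I_z\lesssim\Lambda\eta C_z$ at the large zeros of $K_z$. This is impossible. So there is a least index $i$ such that $X_i>\Lambda C_i$ at arbitrarily large times, and~\eqref{eq:hyp} holds for a suitable $t_0$.

By~\eqref{eq:super}, $\de^{(\lambda_1-\rho)t}\inprod{b^1}{q}$ is non-increasing, so $\liminf\de^{-g_0t}C_i>0$. By~\eqref{eq:modes}, $\de^{-\lambda_it}X_i$ is bounded above. Hence $\lambda_i\ge g_0$, which forces $A_i>g_*$. Proposition~\ref{prop:conv} concludes the proof.
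\end{proof}

\section{Balanced growth and the structure of the network}\label{sec:bgp}

\subsection{The general case}
Consider a BGP with $\bar k\notin\R^n_{++}$. Applying Section~\ref{sec:conv} to this path, we find a node $i$ with
\[
A_i>g_*,\qquad\bar k_i>0,\qquad g=A_i+O(\eta).
\]
The last relation determines $i$, which we call the \emph{center}. We normalize the BGP by $\inprod{b^i}{\bar k}=1$. Then $\bar c$ is a scale, and $\bar c_z\asymp\pi_{iz}$ whenever $\bar k_z=0$. Bars denote values on the BGP. Define
\[
T\coloneqq\{j<i:\bar k_j>0\},\qquad S\coloneqq\{1,\dots,n\}\setminus(T\cup\{i\}).
\]
We call the BGP \emph{monocentric} if $T=\emptyset$.

\begin{lemma}\label{lem:shape}
We have $\bar c_j\le\bar\iota_j$ for $j\in S$, and
\begin{align}
\bar k_j&=b^i_j+(1+O(\eta))\frac{\bar c_j}{A_j-A_i}&&\text{for }j\ne i,\label{eq:kbar}\\
\bar Q_j&\asymp\max_{z\in S}\pi_{jz}\pi_{iz}^{-\gamma}&&\text{for all }j.\label{eq:Qbar}
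\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $\bar\iota_j-\bar c_j=(g-a_j)\bar k_j$, since $g>a_j$ for $j>i$. For $m\ne i$ we have $\bar x_m=\xi_m(\bar c)=(1+O(\eta))\bar c_m/(A_m-A_i)$. Inserting this in $\bar k=\sum_m\bar x_mb^m$ and using~\eqref{eq:small}, we get~\eqref{eq:kbar}.

For $z>i$, \eqref{eq:kbar} and $\bar k_z\ge0$ imply $\bar c_z\lesssim\pi_{iz}$. The other nodes of $S$ hold no capital, so this bound holds on all of $S$. Hence $\bar Q_j\gtrsim\pi_{jz}\bar Q_z\gtrsim\pi_{jz}\pi_{iz}^{-\gamma}$ for $z\in S$. Conversely, $\bar Q_j\lesssim[W\bar Q]_j$ if $\bar k_j>0$, while $j\in S$ and $\bar Q_j\lesssim\pi_{ij}^{-\gamma}$ if $\bar k_j=0$. Lemma~\ref{lem:matrix}(i) gives the upper bound in~\eqref{eq:Qbar}.
\end{proof}

The following estimate yields uniqueness, instability and stability. Empty maxima are zero.

\begin{lemma}\label{lem:dev}
Fix a BGP as above. Consider an optimal path such that, on $[0,\infty)$, $C$ is continuous, $X_i>0$, $c\asymp\bar c$, $x$ is bounded, and $K_j>0$ for $j\notin S$. Set
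\begin{align*}
\Delta_x&\coloneqq\sup_t\norm{x-\bar x}_*,&\delta_1&\coloneqq\max_{m>i}\frac{\abs{x_m(0)-\bar x_m}}{\bar c_m},\\
\Delta_c&\coloneqq\sup_t\norm{c-\bar c}_*,&\delta_2&\coloneqq\max_{j:\,\bar k_j=0}\frac{\big(c_j(0)-\iota_j(x(0))\big)^+}{\bar c_j}.
\end{align*}
Then $\Delta_x\lesssim\Delta_c+\delta_1$ and $\Delta_c\lesssim\eta\Delta_x+\delta_2$. In particular, $\Delta_x\lesssim\delta_1+\delta_2$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:scalar} with $s=0$, and~\eqref{eq:lip}. Part (iii) gives the first inequality. For the second, let
\[
u_j\coloneqq\sup\abs{Q_j-\bar Q_j},\qquad v_j\coloneqq\sup\abs{R_j-\bar R_j}\lesssim[Wu]_j+\eta\Delta_c\bar Q_j .
\]
If $E_j\ne\emptyset$, then $j\in S$, so $\bar\iota_j\ge\bar c_j$ and $c_j=\iota_j\ge\bar c_j-O(\eta\Delta_x\bar c_j)$ on $E_j$. Since $\bar R_j\le\bar Q_j$, part (i) gives, for every $j$,
\[
Q_j-\bar Q_j\lesssim v_j+\eta\Delta_x\bar Q_j .
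\]
If $\bar k_j>0$, then $\bar R_j=\bar Q_j$, and part (i) gives $\bar Q_j-Q_j\le v_j$. If $\bar k_j=0$, then $\bar\iota_j=\bar c_j$, so $c_j\le\bar c_j+O((\eta\Delta_x+\delta_2)\bar c_j)$ on $E_j\cup\{0\}$. In this case part (ii) gives
\[
\bar Q_j-Q_j\lesssim v_j+(\eta\Delta_x+\delta_2)\bar Q_j .
\]
Altogether, $u\lesssim Wu+(\eta\Delta_c+\eta\Delta_x+\delta_2)\bar Q$. By~\eqref{eq:absorb}, $\Delta_c\lesssim\eta\Delta_c+\eta\Delta_x+\delta_2$, and the claim follows.
\end{proof}

\begin{theorem}\label{th:class}
Under Assumption~\ref{ass} there are at most $2^n-1$ BGPs, and every stable one is monocentric. More precisely:
\begin{enumerate}
\item A BGP with $\bar k\in\R^n_{++}$ exists if and only if $A_n>g_*$. It is unique, it grows at rate $g_0$, and it is not stable.
\item Every other BGP is determined by its center $i$ and its set $T$. If $T\ne\emptyset$, it is not stable.
\end{enumerate}
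\end{theorem}

\begin{proof}
Point (i) follows from Lemma~\ref{lem:interior}. In particular, an optimal path that stays near the ray through $y$ lies on that ray.

Take two BGPs with the same $i$ and $T$. By~\eqref{eq:Qbar}, Lemma~\ref{lem:dev} applies to the second one, with the first as reference. Lemma~\ref{lem:shape} gives $\delta_2=0$. Since $x_m=\xi_m(c)$ on both paths, $\Delta_x\lesssim\Delta_c$. Hence $\Delta_c\lesssim\eta\Delta_c$, and the two BGPs coincide. There are $2^n-1$ pairs $(i,T)$, and the pair $(n,\{1,\dots,n-1\})$ cannot occur. This gives the count.

Now let $j\in T$, and suppose that the BGP is stable. Start from $\bar k+he_j$, with $h>0$ small. By stability and Lemma~\ref{lem:cont}, the hypotheses of Lemma~\ref{lem:dev} hold. If $\bar k_z=0$, then $K_z(0)=0$, so admissibility gives $C_z(0)\le I_z(0)$. Thus $\delta_2=0$. For $m\ne i$,
\[
x_m(0)-\bar x_m=\frac{h\,(b^m_j-\bar x_mb^i_j)}{1+hb^i_j}.
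\]
By~\eqref{eq:small}, $\abs{\bar x_mb^i_j}\lesssim\bar c_m\pi_{ij}\lesssim\eta\bar c_m/\bar c_j$, and $\abs{b^m_j}\lesssim\eta\bar c_m/\bar c_j$ for $m\ne j$. Taking $m>i$ gives $\delta_1\lesssim\eta h/\bar c_j$, while taking $m=j$ gives $\Delta_x\gtrsim h/\bar c_j$. This contradicts $\Delta_x\lesssim\delta_1$.
\end{proof}

To describe the monocentric paths, define the \emph{remoteness} of a node $j\ne i$ from $i$ by
\begin{equation}\label{eq:remote}
r_i(j)\coloneqq\min_{z\ne j}\big\{d(j,z)-\gamma\,[d(i,z)-d(i,j)]\big\}.
\end{equation}
It is negative if $j$ lies on, or close to, a shortest route from $i$ to a more distant node. It is at least $\log(1/\epsilon)$ if no node is farther from $i$ than $j$.

\begin{theorem}\label{th:mono}
Under Assumption~\ref{ass}, a monocentric BGP with center $i$ satisfies $\bar k_i=1+O(\epsilon)$ and
\[
\bar k_j\lesssim\pi_{ij},\qquad\bar c_j\asymp\min_{z\ne i}\pi_{iz}\pi_{jz}^{-1/\gamma},\qquad\lambda_i-g\asymp\min_z\pi_{iz}^{1-1/\gamma}.
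\]
Moreover, there is a constant $\Gamma>0$ such that, for $j\ne i$:
\begin{enumerate}
\item if $r_i(j)\le-\Gamma$, then $\bar k_j\asymp\pi_{ij}$;
\item if $r_i(j)\ge\Gamma$, then $\bar k_j=0$, and $K_j(t)=0$ for all large $t$ on every optimal path that converges to this BGP.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula for $\bar c_j$ is~\eqref{eq:Qbar}. It gives $\bar c_j\lesssim\pi_{ij}$ for $j\ne i$, and then $\bar k_j\lesssim\pi_{ij}$ by~\eqref{eq:kbar}. The normalization yields $\bar k_i=1+O(\epsilon)$. Also, $\lambda_i-g=\inprod{b^i}{\bar c}\asymp\bar c_i$.

For $j\ne i$, \eqref{eq:Qbar} can be written as $\bar Q_j\asymp\pi_{ij}^{-\gamma}\max\{1,\de^{-r_i(j)}\}$. In case (i) it follows that $\bar c_j\lesssim\de^{-\Gamma/\gamma}\pi_{ij}$. By~\eqref{eq:harnack}, $\pi_{ij}\lesssim\bar k_j+\bar c_j$, so $\bar k_j\gtrsim\pi_{ij}$ if $\Gamma$ is large.

In case (ii), we separate the term $z=j$ from the others and obtain
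\begin{equation}\label{eq:push}
[W\bar Q]_j\lesssim\max_{l,z}w_{jl}\pi_{lz}\pi_{iz}^{-\gamma}\lesssim(\epsilon^2+\de^{-\Gamma})\,\bar Q_j .
\end{equation}
Since $\rho+\gamma g-a_j\ge\kappa$, we get $\bar\mu_j>0$ for large $\Gamma$. So $\bar k_j=0$, and Lemma~\ref{lem:ext} gives the last claim.
\end{proof}

\begin{remark}\label{rem:explicit}
The leading coefficients can also be computed. On a monocentric BGP, \eqref{eq:bgp} and Lemma~\ref{lem:shape} give $\bar Q_i=\bar R_i$ and $\bar Q_j=\max\{p_j\bar\iota_j^{-\gamma},\bar R_j\}$ for $j\ne i$. For these $j$, $[Wb^i]_j=\bar\iota_j+O(\eta\bar c_j)=(1+O(\eta))\bar\iota_j$. Let $\widehat Q$ be the unique solution of the optimal stopping equations
\[
\widehat Q_j=\max\Big\{p_j[Wb^i]_j^{-\gamma},\ \frac{[W\widehat Q]_j}{\rho+\gamma A_i-A_j}\Big\},
\]
where the first entry is omitted for $j=i$. The right side is a contraction and involves only the data. We have $\abs{\bar Q-\widehat Q}\lesssim W\abs{\bar Q-\widehat Q}+\eta\bar Q$. By~\eqref{eq:absorb}, $\bar c_j=(1+O(\eta))(p_j/\widehat Q_j)^{1/\gamma}$. Capital is then given by~\eqref{eq:kbar}, and $g=\lambda_i-(1+O(\eta))\bar c_i$.
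\end{remark}

\subsection{The possible centers}
It remains to decide which monocentric BGPs exist and are stable. Recall that a center always satisfies $A_i>g_*$.

\begin{theorem}\label{th:lock}
Let Assumption~\ref{ass} hold. For a sufficiently large constant $\Gamma$, the following statements are true.
\begin{enumerate}
\item The BGP with center $1$ exists and is asymptotically stable. It attracts every $k$ with $V(k)>-\infty$ such that $\pi_{1z}^{1/\gamma}k_1\ge\Gamma\sum_l\pi_{zl}k_l$ for some $z$.
\item If $A_i>g_*$ and $r_i(j)\ge\Gamma$ for all $j<i$, then the monocentric BGP with center $i$ exists and is asymptotically stable.
\item If $r_i(j)\le-\Gamma$ for some $j<i$, then no monocentric BGP, and hence no stable BGP, has center $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $k$ be as stated. By Proposition~\ref{prop:nec}, $C_j(s)\lesssim C_j(t)$ for $0<s\le t\le2$. Since $K_z(2)\ge0$,
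\[
C_z(1)\lesssim\int_1^2C_z\,\dd t\lesssim[\de^{2M}k]_z\lesssim\sum_l\pi_{zl}k_l .
\]
By~\eqref{eq:harnack}, $C_1\lesssim k_1/\Gamma$ on $(0,1]$. For large $\Gamma$ it follows that $X_1(1)\gtrsim K_1(1)\gtrsim k_1$, and~\eqref{eq:hyp} holds with $i=1$ and $t_0=1$. By Proposition~\ref{prop:conv}, the path converges to a BGP with center $1$, which is unique by Theorem~\ref{th:class}. The vector $k=b^1$ satisfies our condition for any $z\ne1$, because $\sum_l\pi_{zl}b^1_l\lesssim\pi_{1z}\le\eta\pi_{1z}^{1/\gamma}$. This proves existence.

Now let $k$ be near $\bar k$. By Lemma~\ref{lem:cont}, $c$ is close to $\bar c$ on $[0,1]$. As $\bar c_1\lesssim\eta$, \eqref{eq:hyp} holds with $t_0=1$, and the path converges to the BGP. By~\eqref{eq:almost}, $\bar c\lesssim c(t)\lesssim c(1)$ for $t\ge1$. So Lemma~\ref{lem:dev} applies. Since $\delta_1,\delta_2\to0$ as $k\to\bar k$, the BGP is stable.

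(ii) Consider a modified economy on the same graph, in which $A_1,\dots,A_{i-1}$ are replaced by numbers in $(0,A_n)$. We choose them in terms of the fundamentals only, so that Assumption~\ref{ass}(ii) holds after relabeling. We take $\Gamma$ and $\epsilon_0$ suitable for these finitely many economies too.

Node $i$ is the most productive in the modified economy. By (i), it is the center of an asymptotically stable BGP of that economy, with $g=A_i+O(\eta)$. By Theorem~\ref{th:mono} and its proof, for $j<i$ we have $\bar k_j=0$ and $\bar\mu_j>0$, and~\eqref{eq:push} holds.

Restoring the true productivities changes neither $(M-g)\bar k$ nor $\bar\mu_l$ for $l\ge i$. For $j<i$, the true multiplier satisfies
\[
\bar\mu_j\ge\gamma(g-g_*)\bar Q_j-[W\bar Q]_j>0,
\]
by~\eqref{eq:push}, if $\Gamma$ is large. By~\eqref{eq:bgp}, we have a monocentric BGP of the true economy with center $i$.

Let $K$ be a true optimal path starting near $\bar k$. By Lemmas~\ref{lem:cont} and~\ref{lem:ext}, the direction of $K(1)$ is near that of $\bar k$, and $K_j(1)=0$ for $j<i$. Let $(K',C')$ be the optimal path of the modified economy starting from $K(1)$. It stays near the BGP in direction and converges to it. By Lemma~\ref{lem:ext}, $K'_j\equiv0$ for $j<i$, so it is admissible in the true economy.

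Along $(K',C')$, the multipliers $\mu_l$ with $l\ge i$ are the same in the two economies. For $j<i$, the true multiplier is given by
\[
\mu_j/q_j=\rho-a_j+\gamma\dot I_j/I_j-[Wq]_j/q_j .
\]
By Lemma~\ref{lem:cont}, this stays close to $\bar\mu_j/\bar Q_j>0$. Also $\inprod{q}{K'}\to0$, since $g>0$ and $\gamma>1$. By Proposition~\ref{prop:ver}, $(K',C')$ is optimal in the true economy. By uniqueness, $K(1+t)=K'(t)$, which proves asymptotic stability.

(iii) On such a BGP, Theorem~\ref{th:mono}(i) would give $\bar k_j>0$, contradicting $T=\emptyset$.
\end{proof}

\begin{remark}
Let $W=\epsilon\Omega$, with $\Omega$ fixed and $\epsilon\to0$. Then $d/\log(1/\epsilon)$ tends to the combinatorial distance $\dist$. So a node $i$ with $A_i>g_*$ is a stable center for small $\epsilon$ if
\[
\dist(j,z)>\gamma\,[\dist(i,z)-\dist(i,j)]\qquad\text{for all }j<i,\ z\ne j,
\]
and it is not if one of these inequalities is strictly reversed. When $\gamma$ exceeds the diameter, the criterion is exact: \emph{all more productive nodes must lie at maximal distance from $i$}. On a complete graph, every node with $A_i>g_*$ is a stable center, and nearby optimal paths put all capital there after a finite time.
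\end{remark}

We can now answer the question of~\cite{CGL} about the graph that maximizes growth.

\begin{corollary}\label{cor:growth}
Let Assumption~\ref{ass}(i)--(ii) hold.
\begin{enumerate}
\item The supremum of the growth rates of BGPs, over all connected graphs with arbitrary weights, is $A_1$. It is not attained. It is approached by the stable BGP with center $1$ along any sequence of connected graphs with $\epsilon\to0$.
\item If Assumption~\ref{ass}(iii) also holds and $A_2<g_*$, there is exactly one BGP. It attracts every optimal path, and its growth rate is $A_1+O(\eta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
On any BGP, $g\sum_j\bar k_j=\sum_jA_j\bar k_j-\sum_j\bar c_j$, so $g<A_1$. The rest of (i) follows from Theorem~\ref{th:lock}(i). In (ii), node $1$ is the only possible center and there is no interior BGP. Theorems~\ref{th:turnpike} and~\ref{th:class} give the claim.
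\end{proof}

In case (ii) we have $g_0>\lambda_2$. This is the spectral condition under which the auxiliary solution converges to balanced growth at rate $g_0$~\cite[Theorem~5.12]{CGL}. With weak links, that solution is therefore inadmissible from every initial state, and the true economy grows strictly faster.

\subsection{The three-nodes case}
On a complete graph, a BGP with $\bar k=e_i$ can be found exactly. Conditions~\eqref{eq:bgp} reduce to $\bar c_j=w_{ij}$ and $\bar\mu_j\ge0$ for $j\ne i$, together with
\[
p_i\,\frac{\rho+\gamma g-a_i}{(a_i-g)^\gamma}=\sum_{j\ne i}p_jw_{ij}^{1-\gamma},\qquad g<a_i .
\]
Take the calibration of~\cite[Section~5.3]{CGL}, with the weights divided by ten. In our labeling, $\rho=0.03$, $\gamma=3$, the $p_j$ are equal, and
\[
(A_1,A_2,A_3)=(0.12,0.10,0.08),\qquad(w_{12},w_{13},w_{23})=(0.004,0.005,0.003).
\]
For $i=1,2,3$ the equation gives $g\simeq0.098$, $0.083$ and $0.062$, and in each case $\bar\mu_j>0$ for $j\ne i$. So each region can hold all the capital forever. This verification does not require knowing $\epsilon_0$. By comparison, the isolated regions grow at rates of about $0.030$, $0.023$ and $0.017$, and $g_0\le0.030$.

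\subsection{The four-nodes case with equal productivities}\label{sec:four}
Theorem~\ref{th:turnpike} fails if productivities are allowed to coincide. We obtain optimal cycles from a Hopf bifurcation, a method due to Benhabib and Nishimura~\cite{BN}.

\begin{proposition}\label{prop:cycle}
Let $n=4$, $\gamma>1$ and $A_1=\dots=A_4=A>0$. There are path graphs with arbitrarily small weights that carry an optimal path for which $K/\norm K$ is periodic and non-constant.
\end{proposition}

\begin{proof}
Let $w_{j,j+1}=\epsilon\omega_j$ for $j=1,2,3$, where $\epsilon>0$ is now a small parameter. Put $\omega_0\coloneqq0$, $\sigma\coloneqq\epsilon^{1/\gamma}$, $\eta\coloneqq\epsilon/\sigma$ and $\beta\coloneqq\rho+(\gamma-1)A$. We look for a solution of~\eqref{eq:state} and~\eqref{eq:kkt} of the form
\[
K_j=\de^{At}\sigma^jk_j,\qquad C_j=\de^{At}\eta\sigma^jc_j,\qquad k_1,k_2,k_3>0,\qquad k_4=0,\qquad c_4=\omega_3k_3 .
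\]
With $Q_j=p_jc_j^{-\gamma}$, the equations for $j=1,2,3$ are
\begin{align*}
\dot k_j&=\eta\big[\omega_{j-1}k_{j-1}-c_j-\sigma(\omega_{j-1}+\omega_j)k_j+\sigma^2\omega_jk_{j+1}\big],\\
\dot Q_j&=\beta Q_j-\omega_jQ_{j+1}+\eta\sigma(\omega_{j-1}+\omega_j)Q_j-(\eta\sigma)^2\omega_{j-1}Q_{j-1}.
\end{align*}
By homogeneity, they form a closed system for the two slow variables $k_1/k_3$, $k_2/k_3$ and the three fast variables $Q_jk_3^\gamma$. This system is smooth in $(\eta,\sigma,\omega)$, regarded as independent parameters. For $\eta=0$, the surface $\beta Q_j=\omega_jQ_{j+1}$, $j=1,2,3$, consists of equilibria whose three normal eigenvalues equal $\beta>0$.

By Fenichel's theorem~\cite{Fen}, a compact piece of such a surface persists for small $\eta$ as a locally invariant surface, of any prescribed finite smoothness in the point and the parameters. In the time $\eta t$, and for small $(\eta,\sigma)$, the flow on it is therefore a small smooth perturbation of the flow induced on directions by the linear system
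\[
k_j'=\omega_{j-1}k_{j-1}-c_j,\qquad c_j=\frac{\nu_j}{\omega_j}\,c_{j+1},\qquad c_4=\omega_3k_3,\qquad\nu_j\coloneqq\omega_j^{1-1/\gamma}\Big(\frac{\beta p_j}{p_{j+1}}\Big)^{1/\gamma}.
\]
Its characteristic polynomial is $\zeta^3+\nu_3\zeta^2+\nu_2\nu_3\zeta+\nu_1\nu_2\nu_3$. Choose $\omega=\omega(s)$, for $s$ near zero, so that the roots are $-1$ and $-1+s\pm\mathrm i$. At $s=0$ we have $\nu_3=3$. The eigenvector for $-1$ is then positive, since $k_3=1$ gives $k_2=2/\omega_2$ and $k_1=c_1$. For $s$ near zero, its direction is an equilibrium of the planar flow with eigenvalues $s\pm\mathrm i$.

This transversal crossing of the imaginary axis persists for small $\epsilon$. By Hopf's theorem~\cite{MM}, such a crossing yields non-constant periodic orbits arbitrarily near the equilibrium, for suitable parameters $s$ arbitrarily near the crossing. On such an orbit, $\dot K_3/K_3=A+o(1)$ as $\epsilon\to0$, and
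\[
\mu_4/q_4=\rho-a_4+\gamma\dot K_3/K_3-\epsilon^2\omega_3Q_3/Q_4=\beta+o(1)>0 .
\]
Also, $\de^{-\rho t}\inprod qK$ decays at rate $\beta+o(1)$. By Proposition~\ref{prop:ver}, the path is optimal.
\end{proof}

\appendix
\section{Technical results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
The entry $(\Pi^r)_{jl}$ is a sum over at most $n^r$ walks of length $r$. Erase the loops from such a walk. What remains has fewer than $n$ steps and weight at most $\pi_{jl}$, and each erased step has weight at most $\epsilon$. So $(\Pi^r)_{jl}\le n^r\epsilon^{(r-n)^+}\pi_{jl}$. For any constant $\beta$ with $\beta n\epsilon\le1/2$, it follows that
\[
\sum_{r\ge0}\beta^r(\Pi^r)_{jl}\lesssim\pi_{jl}.
\]
Point (i) follows by iterating the inequality for $u$.

Since $0<a_j\le A_1$, we have $\de^{sW}\le\de^{sM}\le\de^{sA_1}\de^{s\Pi}$. Also, $(\de^W)_{jl}\ge\pi_{jl}/n!$. This gives (ii).

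The eigenvalue estimate in (iii) is Weyl's inequality. For $j\ne m$ we have $(\lambda_m-a_j)b^m_j=[Wb^m]_j$ and $\abs{\lambda_m-a_j}\ge\kappa$. Hence $\abs{b^m}\lesssim e_m+\Pi\abs{b^m}$, and (i) gives $\abs{b^m_j}\lesssim\pi_{mj}$. As $\norm{b^m}=1$, we get $\abs{b^m_m}=1+O(\epsilon)$.
\end{proof}

In the two remaining lemmas, $\de^{gt}(\bar k,\bar c)$ is a fixed BGP. Bounds and neighborhoods may depend on it and on the graph.

\begin{lemma}\label{lem:cont}
For $k\in\R^n_+$ near $\bar k$, the value $V(k)$ is finite and the optimal control is strictly positive and locally Lipschitz on $[0,\infty)$. As $k\to\bar k$, the optimal path tends to $\de^{gt}(\bar k,\bar c)$ uniformly on bounded intervals. Consequently, on any optimal path, $C(t)/\norm{K(t)}$ is close to $\bar c/\norm{\bar k}$ whenever $K(t)/\norm{K(t)}$ is close enough to $\bar k/\norm{\bar k}$.
\end{lemma}

\begin{proof}
As $k\to\bar k$ we have $k\ge(1-o(1))\bar k$, so $V(k)\ge V(\bar k)-o(1)$. By~\eqref{eq:loss}, $\int_0^\infty\de^{-\rho t}\mathcal B(C,\de^{gt}\bar c)\,\dd t\to0$. Hence $C\to\de^{gt}\bar c$ in measure on bounded intervals.

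Fix $\tau>0$. Since $\de^{(a_j-\rho)t}q_j$ is non-increasing, the convergence is locally uniform on $(0,\infty)$, and $C$ is uniformly bounded on $(0,\tau]$. So $K\to\de^{gt}\bar k$ uniformly on $[0,\tau]$, with $\dot K$ uniformly bounded.

For $k$ near $\bar k$, $K_j$ can vanish in $[0,\tau]$ only if $\bar k_j=0$. In that case $I_j$ is close to $\de^{gt}\bar c_j>0$, so $\dot q_j$ is uniformly bounded a.e.\ on $\{K_j=0\}$. By~\eqref{eq:kkt}, $\norm{\dot q}/(1+\norm q)$ is uniformly bounded on $(0,\tau]$. Gronwall's lemma, applied backwards from $\tau$, shows that the functions $q$ are uniformly bounded and Lipschitz there. So they extend to $t=0$ and converge uniformly on $[0,\tau]$. The last claim follows because tails and positive multiples of optimal paths are optimal.
\end{proof}

\begin{lemma}\label{lem:ext}
Suppose that $\bar\mu_j>0$. Then $\bar k/\norm{\bar k}$ has a neighborhood with the following property. If the direction $K/\norm K$ of an optimal path stays in it on $[s,t+1]$, where $t\ge s+1$, then $K_j=0$ on $[s+1,t]$. If also $K_j(s)=0$, then $K_j=0$ on $[s,t]$.
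\end{lemma}

\begin{proof}
We have $\bar k_j=0$ and $\bar c_j=[W\bar k]_j$. Let $h\coloneqq\log(C_j/I_j)$ and $\nu\coloneqq\bar\mu_j/(2\gamma\bar Q_j)$. Where $K_j>0$,
\[
\dot h=\frac{a_j-\rho+[Wq]_j/q_j}{\gamma}-\frac{[W(MK-C)]_j}{I_j}.
\]
The right side equals $-2\nu$ at $(\bar k,\bar c)$. By Lemma~\ref{lem:cont}, in a small neighborhood we have $\abs h<\nu/2$, and $\dot h\le-\nu$ where $K_j>0$. So $K_j$ has a zero in every closed subinterval of length one.

Moreover, $K_j$ cannot be positive on an interval whose endpoints are zeros. Indeed, $h\le0$ at the left endpoint by admissibility, and $h=0$ at the right endpoint by~\eqref{eq:kkt}, while $h$ would be strictly decreasing in between. Thus the zeros of $K_j$ in $[s,t+1]$ form an interval that meets both $[s,s+1]$ and $[t,t+1]$.
\end{proof}

\end{document}
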